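# A Timed Causal Target for Learning to Defer to a Drift-Diffusion Expert Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Deferral policies under hidden confounding are usually trained on sensitivity bounds. These bounds need an assumed confounding level and do not shrink with more data. We show that recording how long the expert deliberates can remove both limitations. We assume a drift-diffusion expert who works at one of two randomly assigned levels of caution, $b_1<b_2$, where caution and time affect the outcome only through the action. The drift and the outcomes may depend arbitrarily on hidden variables. For bounded drift, the values of both actions are then point identified, and we determine the minimax regret with $n$ cases and a policy class of dimension $d$. With $N=n/d$, it is $N^{-1/2}\exp\{\Theta((\log N)^{1/3})\}$ when $b_2/b_1\le 1+2\sqrt2$. Above this threshold it is polynomially larger, with an exponent that we compute exactly. Strictly below it, a learner that knows neither the confounding level nor the caution levels attains regret $N^{-1/2+o(1)}$. With only one caution level, or without the times, the minimax regret does not vanish.

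## Introduction

A system that learns to defer must decide, case by case, whether to act or to hand the decision to an expert. The expert may see things that the system cannot. This makes deferral useful, and it also confounds the log from which the system learns.

Li et al. (2026) approach this problem by constructing a *causal target* from sharp bounds on the potential outcomes. In their experiments, the resulting policy comes close to an oracle and changes little with the assumed confounding level $\Lambda$. One would like a guarantee of this kind: convergence to the best policy without knowledge of $\Lambda$. Covariates, actions and outcomes alone cannot provide it, since the same log is compatible with different optimal policies.

We use another trace that a human decision leaves, namely its duration. In the drift-diffusion model of choice (Ratcliff 1978), the expert accumulates noisy evidence until it reaches a boundary. We show that, at the population level, deliberation time reveals exactly the *magnitude* of the hidden evidence. A second boundary height, such as the one induced by a request for extra care, cancels the effect of its *sign*. Neither ingredient overrides the expert.

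Under this model, our contributions are the following.

- We construct a learning target for the true values of acting and deferring. It uses no propensity model, outcome model or sensitivity parameter.
- For bounded drift, we determine the minimax regret exponent for every pair of distinct boundaries. Up to the ratio $1+2\sqrt2$, the regret exceeds that of a randomized trial by an unavoidable factor $\exp\{\Theta((\log N)^{1/3})\}$.
- Strictly below that ratio, we give a near-optimal learner that needs no knowledge of the boundaries or the drift bound. We also show that, in this range, regret grows almost linearly with misspecification of the diffusion model.
- For a single known boundary, we show that $\Lambda$ is identified, and we derive sharp bounds for binary outcomes.

## Related Work

**Deferral under Hidden Confounding.** Robust policy learning commonly uses the marginal sensitivity model, or MSM (Tan 2006; Kallus and Zhou 2021; Dorn and Guo 2023). Ghoummaid and Shalit (2024), Gao and Yin (2025) and Li et al. (2026) add deferral. Their guarantees concern robust or surrogate objectives. We use additional data and a behavioral assumption to obtain vanishing regret against the truly best policy in the class.

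**Response Times.** Response times help to recover preferences (Alós-Ferrer, Fehr, and Netzer 2021). The closest work in technique is Echenique et al. (2026). Using Girsanov's theorem and Laplace transforms, they estimate the mean drift without bias under an arbitrary drift distribution. Our weights use the same tools. The closest work in application is Cochran et al. (2019), who study emergency admissions with a parametric latent-state model of the decision, its timing and the outcome. We leave the hidden state and its effect on the outcomes nonparametric.

**Instruments and Balancing Weights.** The caution level is a binary instrument. Such an instrument generally yields only bounds on an average effect (Balke and Pearl 1997). Eckles et al. (2025) use a known noise law to balance a latent variable in regression discontinuity designs, and our weights are in that spirit. Our lower bound follows the duality between estimation risk and moduli of continuity (Donoho and Liu 1991; Polyanskiy and Wu 2019). To our knowledge, the identification results, the rates and the threshold below are new.

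## Our Method

### Problem Setup

A case has covariates $X$, hidden variables $U$, and potential outcomes $Y(0),Y(1)\in[0,1]$, with an arbitrary joint law.

**Assumption 1 (Timed Expert).** *Each case has a real drift $\nu=\nu(X,U)$. A mode $S$, uniform on $\{1,2\}$, and a standard Brownian motion $W$ are independent of each other and of the case. For constants $0<b_1\le b_2$,*

$$T=\inf\{t:|\nu t+W_t|=b_S\},\qquad A=\mathbb I\{\nu T+W_T>0\},\qquad Y=Y(A).$$

We observe $n$ independent copies of $(X,S,T,A,Y)$. Write $\Delta=b_2-b_1$.

Let $Q(x,a)=\mathbb E[Y(a)\mid X=x]$ and $Q(x,\perp)=\mathbb E[Y\mid X=x]$, where $\perp$ denotes deferral. A policy $\pi:\mathcal X\to\{0,1,\perp\}$ has value $V(\pi)=\mathbb E\,Q(X,\pi(X))$.

Let $f_b$ be the density of the exit time of $W$ from $(-b,b)$. Its Laplace transform is $1/\cosh(b\sqrt{2\lambda})$. By Girsanov's theorem, at boundary $b$ and drift $\nu$,

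$$P_{b,\nu}(A=a,\,T\in dt)=\tfrac12e^{(2a-1)b\nu-\nu^2t/2}f_b(t)\,dt.\tag{1}$$

Thus $A$ and $T$ are independent given the drift and the mode. The true propensity and the density of $T$ are

$$e_s(a\mid\nu)=\frac{e^{(2a-1)b_s\nu}}{2\cosh(b_s\nu)},\qquad p_{b,\nu}(t)=\cosh(b\nu)e^{-\nu^2t/2}f_b(t).$$

Within one mode, every hidden propensity with values in $(0,1)$ has this form. A bound $|\nu|\le\bar\nu$ implies the MSM with $\Lambda=e^{4b_2\bar\nu}$: the true and nominal treatment odds differ by at most that factor.

### Timed-Target Learning to Defer

**Ideal Weights.** Put $\lambda=\nu^2/2$. For $\Delta>0$, define

$$L_1(\lambda)=\frac{4\sinh(b_2\nu)\cosh(b_1\nu)}{\sinh(\Delta\nu)},\qquad L_2(\lambda)=-\frac{4\sinh(b_1\nu)\cosh(b_2\nu)}{\sinh(\Delta\nu)}.$$

Both expressions are even in $\nu$ and extend analytically to $\nu=0$. Expanding the hyperbolic functions gives

$$\tfrac12\sum_{s=1}^2e_s(a\mid\nu)L_s(\nu^2/2)=1\quad\text{for all }\nu\text{ and both actions }a.\tag{2}$$

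These weights would remove all confounding, and they depend on the case only through $|\nu|$.

**Causal Target Construction.** We replace each ideal weight by a function of $T$ with almost the same conditional mean. Let $\kappa_s=\pi^2/(16b_s^2)$, and expand near $\zeta=0$:

$$\frac{1}{1-\zeta}L_s\Big(\frac{2\kappa_s\zeta}{1-\zeta}\Big)=\sum_{k\ge0}c_{s,k}\zeta^k.\tag{3}$$

**Definition 1 (Timed Causal Target).** *With $\mathrm{Lag}_k$ the Laguerre polynomials and $*$ convolution on $[0,\infty)$, the weights of order $K$ are*

$$w_s=\frac{f_{b_s}*h_s}{f_{b_s}},\qquad h_s(t)=2\kappa_se^{-2\kappa_st}\sum_{k=0}^Kc_{s,k}\mathrm{Lag}_k(2\kappa_st).$$

*The target is $\Gamma_a=\mathbb I\{A=a\}\,w_S(T)\,Y$ for $a\in\{0,1\}$, and $\Gamma_\perp=Y$.*

**Policy Learning.** Given a class $\Pi$, we choose

$$\hat\pi\in\arg\max_{\pi\in\Pi}\sum_i\Gamma_{i,\pi(X_i)}.\tag{4}$$

### An Illustrative Comparison

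Consider two equally common hidden types, with drifts $+r$ and $-r$. Let $e^{2b_1r}=2$ and $b_2=2b_1$. The treatment probabilities of the two types are then $(2/3,1/3)$ in mode 1 and $(4/5,1/5)$ in mode 2. Suppose their success probabilities are $(0.7,0.1)$ under action 1 and $(0.8,0.2)$ under action 0. Action 0 is better for both types.

**Interval Targets.** The pooled log shows success rates of $0.54$ under action 1 and $0.36$ under action 0. At the correct $\Lambda=2.75$, the sharp MSM intervals are about $[0.37,0.69]$ and $[0.25,0.56]$. They overlap, and their midpoints favor the wrong action.

**The Timed Target.** Here $L_1=9$ and $L_2=-5$. Indeed,

$$\tfrac12\big(9\cdot\tfrac23-5\cdot\tfrac45\big)=\tfrac12\big(9\cdot\tfrac13-5\cdot\tfrac15\big)=1.$$

The weighted means are the true values, $0.4$ for action 1 and $0.5$ for action 0. When $|\nu|$ varies between cases, constant weights no longer suffice, and the times supply the appropriate weights on average.

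Algorithm 1 gives the version that needs no model parameters. It uses $N=n/d$, where $d$ is the dimension of $\Pi$ defined below.

**Algorithm 1: Adaptive timed-target learning**

1. On the first half of the data, compute the empirical distribution function of $T$ in each mode.
2. Find the least integer $R\ge1$ for which some $\hat b\in[1/R,R]^2$ and one drift law on $[-R,R]$ fit both functions with uniform error below $N^{-1/2}\log N$. If there is none, or if $\hat b_1\ge\hat b_2$, always defer.
3. Form the weights of Definition 1 with boundaries $\hat b$ and order $K=\lceil\log N\log\log N\rceil$. Clip them to $[-\sqrt N,\sqrt N]$.
4. Solve (4) on the second half of the data.

## Theoretical Guarantees

We first describe what each ingredient achieves alone. We then show that together they identify the action values, determine the optimal regret, and treat unknown parameters and misspecification. All proofs are in the Appendix.

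**Assumption 2 (Bounded Drift and Policy Class).** *(a) $|\nu|\le\bar\nu$ for a constant $\bar\nu>0$. (b) $\Pi$ is countable, and for each $j\in\{0,1,\perp\}$ the sets $\{x:\pi(x)=j\}$ form a class of VC dimension at most $d$. (c) On some $d$ points, $\Pi$ realizes every pattern in $\{1,\perp\}^d$.*

Part (c) is used only for lower bounds. The *regret* of a learner is $\mathbb E[\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)]$. Let $\mathcal R$ be its minimax value over all models satisfying Assumptions 1 and 2 with given $(b_1,b_2,\bar\nu)$. The learner may know these three numbers and may return policies outside $\Pi$. Constants $c,C>0$ and all asymptotic terms depend only on the three numbers.

**Proposition 1 (Sharp Bounds with One Mode).** *Under Assumption 1 with known $b_1=b_2=b$, the law of $\nu$ given $X$ is identified. Hence so is the smallest valid $\Lambda$. For an action $a$, set*

$$q=\frac1{1+e^{-2b|\nu|}},\qquad p=P\big((2a-1)\nu>0\mid X,|\nu|\big),\qquad m=\mathbb E\big[Y\,\mathbb I\{A=a\}\mid X,|\nu|\big].$$

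*These functions are identified. For binary outcomes, the sharp bounds on $Q(x,a)$ are*

$$Q^-(x,a)=\mathbb E\Big[\max\Big\{\frac mq,\ p+\frac{m-qp}{1-q}\Big\}\Bigm|X=x\Big],$$

$$Q^+(x,a)=\mathbb E\Big[\min\Big\{\frac m{1-q},\ 1-p+\frac{m-(1-q)(1-p)}q\Big\}\Bigm|X=x\Big].$$

**Proposition 2 (Both Ingredients Are Needed).** *Under Assumptions 1 and 2, suppose that $b_1=b_2$ or that the learner does not observe $T$. Then the minimax regret is at least $c>0$ for every $n$.*

**Theorem 1 (Identification).** *Under Assumption 1 with known $b_1<b_2$, both $Q(X,0)$ and $Q(X,1)$ are identified almost surely, for any drift distribution. Among models with bounded drift, $b_1$ and $b_2$ are also identified, even if the bound is unknown.*

Identification here involves inverting a Laplace transform, which often leads to logarithmic rates. Our main result shows that learning a policy is much easier.

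**Theorem 2 (Minimax Regret).** *Let Assumptions 1 and 2 hold, and let $N=n/d\to\infty$.*

*(a) If $1<b_2/b_1\le1+2\sqrt2$, then for all large $N$,*

$$N^{-1/2}e^{c(\log N)^{1/3}}\le\mathcal R\le N^{-1/2}e^{C(\log N)^{1/3}}.$$

*The upper bound is attained by (4) with $K=\lceil C\log N\rceil$.*

*(b) If $b_2/b_1>1+2\sqrt2$, then $\mathcal R=N^{-(1-\theta)/2+o(1)}$, where*

$$\theta=\frac{F(1-8b_1^2/\Delta^2)}{F(1)}\in(0,1),\qquad F(x)=\int_0^x\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}},\qquad k=\frac{\pi^2}{\pi^2+8b_1^2\bar\nu^2}.$$

With randomized treatment, the minimax rate of policy learning is $N^{-1/2}$ (Kitagawa and Tetenov 2018). Part (a) reaches this exponent for every fixed drift bound, however large. Part (b) shows that the two modes can be too different. At the threshold, a pole of $L_1$ enters the half-plane on which the mean of every finite-variance weight is analytic.

**Theorem 3 (Adaptation and Robustness).** *Let Assumption 2(a,b) hold.*

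*(a) Under Assumption 1 with $1<b_2/b_1<1+2\sqrt2$, Algorithm 1 has regret at most*

$$N^{-1/2}\exp\{C(\log N\log\log N)^{1/3}\}$$

*for all large $N$.*

*(b) Let $1<b_2/b_1\le1+2\sqrt2$. Keep the independent mode and $Y=Y(A)$. Suppose only that the law of $(A,T)$, given the mode and the entire case, is within Hellinger distance $\eta$ of (1). If $\delta=\eta+N^{-1/2}\le1/2$, a learner that knows $(b_1,b_2,\bar\nu,\eta)$ attains regret at most $C\delta\exp\{C(\log(1/\delta))^{1/3}\}$.*

## Conclusion

For a drift-diffusion expert with bounded drift, deliberation times and two moderately different levels of caution make the best deferral policy learnable at almost the rate of a randomized trial. The guarantee replaces an assumed confounding level with assumptions about how decisions are made. It requires that caution leave the drift unchanged, that recorded time measure deliberation, and that delay not affect the outcome. The rates are asymptotic, their constants may be large under strong confounding, and we have not evaluated the method empirically.

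## Appendix A: Identification

The classical series for the exit-time density (Borodin and Salminen 2002) is

$$f_b(t)=\frac\pi{2b^2}\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2\pi^2t/(8b^2)}.$$

Jacobi's identity states that $\sum_{j\ge0}(-1)^j(2j+1)z^{j(j+1)/2}=\prod_{j\ge1}(1-z^j)^3$. With $\kappa=\pi^2/(16b^2)$, it gives

$$f_b(t)=e^{-2\kappa t}\phi_b(t),\qquad\phi_b(t)=\frac\pi{2b^2}\prod_{j\ge1}\big(1-e^{-j\pi^2t/b^2}\big)^3.\tag{5}$$

The function $\phi_b$ is positive, bounded, increasing and log-concave on $(0,\infty)$. Since $\int_0^\infty\log(1-e^{-y})\,dy=-\pi^2/6$, we also have

$$t\log f_b(t)\to-b^2/2\qquad(t\downarrow0).\tag{6}$$

For $\tau>0$, let $\rho_{b,\tau}(t)=f_b(t-\tau)/f_b(t)$, with value zero for $t\le\tau$. By (5), this function is bounded and nondecreasing. A change of variable gives

$$\mathbb E_{b,\nu}[\rho_{b,\tau}(T)g(T)]=e^{-\tau\nu^2/2}\,\mathbb E_{b,\nu}\,g(T+\tau)\tag{7}$$

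for every integrable $g$. Taking $g=1$ and using the conditional independence in (1),

$$\mathbb E[\rho_{b_s,\tau}(T)\mathbb I\{A=a\}Y\mid X,S=s]=\mathbb E[e^{-\tau\nu^2/2}e_s(a\mid\nu)Y(a)\mid X].$$

A finite measure on $[0,\infty)$ is determined by its Laplace transform at positive rational arguments. The observed law therefore determines

$$\mathbb E[g(|\nu|)\,e_s(a\mid\nu)\,Y(a)\mid X]\quad\text{for every bounded measurable }g.\tag{8}$$

The same holds with $Y(a)$ replaced by $1$.

**Proof of Proposition 1.** By (8), the law of $|\nu|$ given $X$ is identified. So are $m$ and

$$P(A=a\mid X,|\nu|)=pq+(1-p)(1-q).$$

Since $q>1/2$ when $\nu\ne0$, this identifies $p$, and hence the law of $\nu$ given $X$.

Conversely, given $(X,|\nu|)$, the time $T$ has a known law and is independent of $(A,Y)$. For binary outcomes, the identified quantities therefore determine the whole observed law.

Condition on $(X,|\nu|)$. Let $u_+$ be the probability that $Y(a)=1$ and $(2a-1)\nu>0$, and let $u_-$ be the remaining probability that $Y(a)=1$. The constraints are exactly

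$$0\le u_+\le p,\qquad0\le u_-\le1-p,\qquad qu_++(1-q)u_-=m.$$

Every measurable solution is realized by taking $U=\nu$ and Bernoulli outcomes. Since $q\ge1-q$, the sum $u_++u_-$ is minimized by filling $u_+$ first and maximized by filling $u_-$ first. Integrating over $|\nu|$ gives the two formulas. ∎

**Proof of Theorem 1.** In (8), take $g(r)=\frac12L_s(r^2/2)\mathbb I\{r\le R\}$ and sum over $s$. By (2), the result is $\mathbb E[Y(a)\mathbb I\{|\nu|\le R\}\mid X]$. Letting $R\to\infty$ identifies $Q(X,a)$.

For bounded drift, the density of $T$ in mode $s$ lies within constant factors of $f_{b_s}$ on $(0,1]$. Equation (6) then identifies $b_s$. ∎

## Appendix B: Upper Bounds

Fix a mode and drop its subscript. Let $I=[0,\bar\nu^2/2]$ and $\mathbb H=\{\operatorname{Re}\lambda>-\kappa\}$. If $H$ is the Laplace transform of a real function $h$, Plancherel's theorem gives

$$\|H\|^2:=\int_0^\infty h(t)^2e^{2\kappa t}dt=\frac1{2\pi}\int_{\mathbb R}|H(-\kappa+iy)|^2dy.$$

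**Lemma 1.** *If $\|H\|<\infty$ and $w=(f_b*h)/f_b$, then for $|\nu|\le\bar\nu$,*

$$\mathbb E_{b,\nu}w(T)=H(\nu^2/2),\qquad\mathbb E_{b,\nu}w(T)^2\le C\|H\|^2.$$

*Proof.* The first identity is the convolution theorem for Laplace transforms.

For the second, put $\tilde h(t)=e^{\kappa t}|h(t)|$. Since $\phi_b$ increases,

$$|f_b*h|(t)\le\phi_b(t)e^{-\kappa t}\,(e^{-\kappa\,\cdot}*\tilde h)(t).$$

Hence $w^2f_b\le\phi_b\cdot(e^{-\kappa\,\cdot}*\tilde h)^2$. Young's inequality gives $\int w^2f_b\le\phi_b(\infty)\kappa^{-2}\|H\|^2$. Finally, $p_{b,\nu}\le\cosh(b\bar\nu)f_b$. ∎

The Hellinger distance is the $L^2$ distance between square roots of densities.

**Lemma 2 (Regret Transfer).** *Suppose that $|\mathbb E_{b_s,\nu}w_s-L_s(\nu^2/2)|\le\varepsilon$ and $\mathbb E_{b_s,\nu}w_s^2\le M^2$ for both modes and all $|\nu|\le\bar\nu$, with $M\ge1$. Then (4) has regret at most $C(\varepsilon+MN^{-1/2})$.*

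*If the actual conditional law of $(A,T)$ is only within Hellinger distance $\eta$ of (1), and the weights are clipped to $[-\ell,\ell]$, the regret is at most*

$$C\{\varepsilon+M^2/\ell+(\eta+N^{-1/2})(M+\ell\eta)\}.\tag{9}$$

*Proof.* By (2) and the conditional independence of $A$ and $T$, we have $|\mathbb E[\Gamma_j\mid X]-Q(X,j)|\le\varepsilon$ for each $j$. Also $\|\Gamma_j\|_2\le M$.

For a class $\mathcal C$ of VC dimension at most $d$,

$$\mathbb E\sup_{D\in\mathcal C}\big|(P_n-P)\,\Gamma_j\mathbb I\{X\in D\}\big|\le C\|\Gamma_j\|_2\sqrt{d/n}$$

(van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Summing over the three choices $j$ proves the first claim.

Clipping changes the mean of a weight under (1) by at most $M^2/\ell$. If $|g|\le\ell$ and $P,P'$ are within Hellinger distance $\eta$, the triangle and Cauchy–Schwarz inequalities give

$$\|g\|_{L^2(P')}\le\|g\|_{L^2(P)}+\ell\eta,\qquad|P'g-Pg|\le\eta\big(\|g\|_{L^2(P)}+\|g\|_{L^2(P')}\big).$$

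Apply these, conditionally on the case and mode, to $\mathbb I\{A=a\}$ times the clipped weight. Repeating the first argument gives (9). ∎

Each $L_s$ is meromorphic in $\lambda$. Its poles are simple and lie among the points

$$\lambda_j=-j^2\pi^2/(2\Delta^2),\qquad j\ge1.$$

In mode 2, none of these points lies in $\mathbb H$, because $\Delta<b_2$. In mode 1, none lies in $\mathbb H$ exactly when $\Delta\le2\sqrt2\,b_1$. Let $L^\circ$ be $L$ minus its principal parts at the finitely many poles in $\mathbb H$.

**Lemma 3.** *Expand $L^\circ$ as in (3), and let $H_K=(1-\zeta)\sum_{k\le K}c_k\zeta^k$ with $\zeta=\lambda/(\lambda+2\kappa)$. For large $K$,*

$$\sup_I|H_K-L^\circ|\le e^{-cK},\qquad\|H_K\|\le e^{CK^{1/3}}.$$

*If $L^\circ=L$, then $H_K$ is the Laplace transform of the function $h$ in Definition 1.*

*Proof.* The map $\lambda\mapsto\zeta$ sends $\mathbb H$ onto the unit disc, and it sends $I$ onto some $[0,r_0]$ with $r_0<1$.

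On the circle $|\zeta|=r=1-K^{-2/3}$, we have $|\lambda|\le2\kappa K^{2/3}$ and $\operatorname{Re}\lambda+\kappa\ge\kappa K^{-2/3}/2$. For large $|\lambda|$ in $\mathbb H$, we have $|L^\circ(\lambda)|\le Ce^{C\sqrt{|\lambda|}}$. The only possible singularity of $L^\circ$ in $\overline{\mathbb H}$ is a simple pole at $-\kappa$. Therefore $|L^\circ/(1-\zeta)|\le e^{CK^{1/3}}$ on the circle.

Cauchy's estimate gives $|c_k|\le r^{-k}e^{CK^{1/3}}$. Summing over $k>K$ on $[0,r_0]$ proves the error bound.

The function $(1-\zeta)\zeta^k$ is the Laplace transform of $2\kappa e^{-2\kappa t}\mathrm{Lag}_k(2\kappa t)$. These transforms are orthogonal, each with squared norm $2\kappa$. Since $r^{-K}\le e^{2K^{1/3}}$, the norm bound follows. ∎

**Upper bound in Theorem 2(a).** Here $L^\circ=L$ in both modes. Combine Lemmas 1–3 with $K=\lceil C\log N\rceil$. ∎

**Harmonic measure.** For $0<\alpha<\beta$, the Schwarz–Christoffel map

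$$\Psi(z)=\int_0^z\frac{dt}{\sqrt{(\alpha^2-t^2)(\beta^2-t^2)}}$$

sends the first quadrant onto a rectangle. Extend $\omega=\operatorname{Re}\Psi/\Psi(\alpha)$ by reflection in the real axis. Then $\omega$ is bounded and harmonic on $\{\operatorname{Re}z>0\}\setminus[\alpha,\beta]$. It equals $1$ on the slit and $0$ on the imaginary axis, so it is the harmonic measure of the slit.

The formula has two consequences. First, $x\,\omega(x)$ has a positive limit as $x\to+\infty$. Second, take $z=\lambda+\kappa_1$ in the setting of Theorem 2(b). The harmonic measure of $I$ in $\mathbb H$, evaluated at $\lambda_1$, is then exactly $\theta$.

**Upper bound in Theorem 2(b).** Lemma 3 approximates $L_2$ and $L_1^\circ$ with error $N^{-1/2}$ and norm $N^{o(1)}$. It remains to approximate $1/(\lambda-\lambda_j)$ for each $\lambda_j\in\mathbb H$, in mode 1.

For $z\in I$, the Green function of $\mathbb H$ is $g(\lambda,z)=\log|(\lambda+z+2\kappa)/(\lambda-z)|$. There is a probability measure $\mu$ on $I$, the Green equilibrium measure, whose potential $\int g(\cdot,z)\,d\mu(z)$ equals a constant $\gamma>0$ on $I$. Off $I$, this potential is $\gamma$ times the harmonic measure (Saff and Totik 1997, Section II.5).

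Choose $J$ points $z_i\in I$ whose empirical measures converge weakly to $\mu$ as $J\to\infty$, and put

$$B(\lambda)=\prod_{i=1}^J\frac{\lambda-z_i}{\lambda+z_i+2\kappa}.$$

Weak convergence gives $|B(\lambda_1)|=e^{-J(\gamma\theta+o(1))}$. Lower semicontinuity of $g$ and compactness of $I$ give $\sup_I|B|\le e^{-J(\gamma-o(1))}$. Moreover, $|B|=1$ on $\partial\mathbb H$. Comparing factors shows that $1\ge|B(\lambda_j)|\ge|B(\lambda_1)|$ for $\lambda_j\in\mathbb H$.

Approximate $1/(\lambda-\lambda_j)$ by

$$\frac{1-B(\lambda)/B(\lambda_j)}{\lambda-\lambda_j}.$$

This real rational function vanishes at infinity and has no pole in $\overline{\mathbb H}$. Its norm is at most $C/|B(\lambda_1)|$, and its error on $I$ is at most $C\sup_I|B|/|B(\lambda_1)|$.

With $J=\lceil\log N/(2\gamma)\rceil$, the norm is at most $N^{\theta/2+o(1)}$ and the error is at most $N^{-(1-\theta)/2+o(1)}$. Lemmas 1 and 2 finish the proof. ∎

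## Appendix C: Lower Bounds

**A family of models.** Let $\mathfrak m$ be a signed measure on $[-\bar\nu,\bar\nu]$ with total variation norm $\|\mathfrak m\|\le1/8$ and total mass $\delta>0$. Let $G$ be the equal mixture of the point mass at zero and $|\mathfrak m|/\|\mathfrak m\|$. Then $\psi=d\mathfrak m/dG$ satisfies $|\psi|\le1/4$.

Take $X$ uniform on the points $x_1,\dots,x_d$ of Assumption 2(c), and take $U=\nu\sim G$ independently. For $\sigma\in\{\pm1\}^d$, let the potential outcomes be Bernoulli with

$$\mathbb E[Y(0)\mid x_i,\nu]=\tfrac12,\qquad\mathbb E[Y(1)\mid x_i,\nu]=\tfrac12+\sigma_i\psi(\nu).$$

Then $Q(x_i,0)=\frac12$ and $Q(x_i,1)=\frac12+\sigma_i\delta$. Also $|Q(x_i,\perp)-\frac12|=\delta'$, where

$$\delta'=\Big|\tfrac12\sum_s\int e_s(1\mid\nu)\,d\mathfrak m\Big|.$$

By (1), the observed law depends on $\sigma$ only through the functions $\sigma_ig_s$, where

$$g_s(t)=\int e^{b_s\nu-\nu^2t/2}\,d\mathfrak m(\nu).$$

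Given a learned policy, set $\hat\sigma_i=1$ if $\hat\pi(x_i)=1$, and $\hat\sigma_i=-1$ otherwise. Compare it with the policy in $\Pi$ that chooses $1$ where $\sigma_i=1$ and defers where $\sigma_i=-1$. This gives

$$\text{regret}\ge\frac\delta d\sum_{i=1}^dP_\sigma(\hat\sigma_i\ne\sigma_i)-\delta'.\tag{10}$$

**Proof of Proposition 2.** Suppose $b_1=b_2=b$. Give $\mathfrak m$ masses proportional to $e^{b\bar\nu}$ at $-\bar\nu$ and $-e^{-b\bar\nu}$ at $\bar\nu$. Then $g_1=g_2=0$ and $\delta>0$.

Suppose instead that $T$ is unobserved. The constant $1$ is not a linear combination of $e_1(1\mid\cdot)$ and $e_2(1\mid\cdot)$ on $[-\bar\nu,\bar\nu]$. Such an identity would extend analytically to $\mathbb R$ and fail as $\nu\to-\infty$. Hence some $\mathfrak m$ annihilates both propensities and has $\delta>0$.

In either case $\delta'=0$, and the law of the data does not depend on $\sigma$. Averaging (10) over $\sigma$ gives regret at least $\delta/2$. ∎

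**Lower bounds in Theorem 2.** Fix $0<\nu_0<\bar\nu$, and let $I'=[\nu_0^2/2,\bar\nu^2/2]$. Constants may now depend on $\nu_0$. Write $f=f_{b_1}$, and define

$$\Phi^*(\lambda)=\frac{\sinh(b_2\nu)}{\sinh(\Delta\nu)},\qquad\Phi_w(\lambda)=\int_0^\infty w(t)f(t)e^{-\lambda t}dt,$$

$$\mathcal E=\inf_{w\in L^2(f)}\Big\{\sup_{I'}|\Phi^*-\Phi_w|+N^{-1/2}\|w\|_{L^2(f)}\Big\}.$$

*Step 1: if $\mathcal E\ge2N^{-1/2}$, then $\mathcal R\ge c\,\mathcal E$.*

As a function of $\Phi^*$, the infimum defines a seminorm on $C(I')$. By the Hahn–Banach and Riesz theorems, some signed measure $\xi$ on $I'$ satisfies

$$\int\Phi^*d\xi=\mathcal E,\qquad\|\xi\|\le1,\qquad\Big|\int\Phi_w\,d\xi\Big|\le N^{-1/2}\|w\|_{L^2(f)}\ \text{ for all }w.$$

The last property says that $\hat\xi(t)=\int e^{-\lambda t}d\xi(\lambda)$ has $L^2(f)$ norm at most $N^{-1/2}$.

For $r=\sqrt{2\lambda}$, form $\mathfrak m$ by placing mass

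$$\frac{c_0e^{b_2r}}{2\sinh(\Delta r)}\,\xi(d\lambda)\ \text{ at }-r,\qquad-\frac{c_0e^{-b_2r}}{2\sinh(\Delta r)}\,\xi(d\lambda)\ \text{ at }r.$$

Since $r\ge\nu_0$, a small constant $c_0\le1/5$ ensures $\|\mathfrak m\|\le1/8$. Direct substitution gives

$$g_1=c_0\hat\xi,\qquad g_2=0,\qquad\delta=c_0\mathcal E,\qquad\delta'=\tfrac14\Big|\int fg_1\Big|\le\frac{c_0}{4\sqrt N}\le\frac\delta8.$$

Flipping $\sigma_i$ changes only the law of $Y$ on $\{X=x_i,S=1,A=1\}$. Given $X=x_i$ and $S=1$, let $D(t)$ be the sub-density of $\{A=1,T\in dt\}$. The atom of $G$ at zero gives $D\ge f/4$. At time $t$, the outcome is Bernoulli with mean $\frac12+\sigma_iy(t)$, where $y=fg_1/(2D)$ and $|y|\le1/4$.

The Kullback–Leibler divergence between these two Bernoulli laws is at most $64y^2/3$. The divergence between the two sample laws is therefore at most

$$\frac n{2d}\int\frac{64}3y^2D\le11N\int fg_1^2\le11c_0^2\le\frac12.$$

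By Pinsker's inequality, each error probability in (10) is at least $1/4$ on average over $\sigma$. Thus $\mathcal R\ge\delta/8$.

*Step 2: $\mathcal E\ge N^{-1/2}e^{c(\log N)^{1/3}}$ for large $N$.*

Suppose $\sup_{I'}|\Phi^*-\Phi_w|\le\varepsilon<1$ and $\|w\|_{L^2(f)}\le M$. On $\operatorname{Re}\lambda\ge0$, we have $|\Phi_w|\le M$. There $\nu=\sqrt{2\lambda}$ satisfies $|\arg\nu|\le\pi/4$, so

$$\Big|\frac1{\Phi^*(\lambda)}\Big|=\Big|e^{-b_1\nu}\frac{1-e^{-2\Delta\nu}}{1-e^{-2b_2\nu}}\Big|\le Ce^{-b_1\sqrt{|\lambda|}}.$$

The function $Z=1-\Phi_w/\Phi^*$ is therefore bounded and analytic on the right half-plane, and continuous up to its boundary. It satisfies $x\log|Z(x)|\to0$ as $x\to+\infty$. Since $\Phi^*\ge1$ on $I'$, it also satisfies $|Z|\le\varepsilon$ there.

Let $u\ge0$ be the Poisson integral of the boundary function $\log(1+CMe^{-b_1\sqrt{|y|}})$. Then $\log|Z|\le u$ on the imaginary axis, and for $x>0$,

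$$x\,u(x)\le\frac1\pi\int_{\mathbb R}\log\big(1+CMe^{-b_1\sqrt{|y|}}\big)\,dy\le C\log^3(e+M).$$

Let $\omega$ be the harmonic measure of $I'$ in the right half-plane. The function $\log|Z|-u-\omega\log\varepsilon$ is subharmonic off $I'$, bounded above, and nonpositive at every finite boundary point. By the maximum principle it is nonpositive throughout. Evaluate it at $x$, multiply by $x$, and let $x\to\infty$. This yields

$$\log(1/\varepsilon)\le C\log^3(e+M).$$

Hence every $w$ either has error above $N^{-1/4}$ or has norm at least $e^{c(\log N)^{1/3}}$. This proves Step 2. Together with Step 1 and $\nu_0=\bar\nu/2$, it proves the lower bound in part (a).

*Step 3: the polynomial regime.*

Suppose $\Delta>2\sqrt2\,b_1$, and fix $\kappa'\in(|\lambda_1|,\kappa_1)$. Let $w,\varepsilon,M$ be as in Step 2. By (5) and the Cauchy–Schwarz inequality, $\Phi_w$ is analytic on $\operatorname{Re}\lambda>-\kappa_1$, and $|\Phi_w|\le CM$ on $\operatorname{Re}\lambda\ge-\kappa'$.

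For a large constant $C_0$, consider

$$Z(\lambda)=e^{-C_0\sqrt{\lambda+\kappa_1}}\ \frac{\sinh(b_2\nu)-\Phi_w(\lambda)\sinh(\Delta\nu)}{\nu}.$$

This function is analytic and bounded by $C(1+M)$ on $\operatorname{Re}\lambda\ge-\kappa'$, and it is bounded by $C\varepsilon$ on $I'$.

At $\lambda_1$ we have $\nu=i\pi/\Delta$, so the term containing $\Phi_w$ vanishes. Thus $|Z(\lambda_1)|$ is a fixed positive multiple of $|\sin(\pi b_2/\Delta)|$. This is nonzero because $1<b_2/\Delta<2$.

Let $\theta'$ be the harmonic measure of $I'$ in $\{\operatorname{Re}\lambda>-\kappa'\}$, evaluated at $\lambda_1$. The maximum principle for $\log|Z|$ gives

$$c\le\varepsilon^{\theta'}(1+M)^{1-\theta'}.$$

If $\mathcal E<1/2$, we may take $\varepsilon=2\mathcal E$ and $M=2\mathcal E\sqrt N$, and $M\ge1$ by Step 2. In all cases, therefore, $\mathcal E\ge cN^{-(1-\theta')/2}$.

By the explicit formula in Appendix B, $\theta'\to\theta$ as $\kappa'\uparrow\kappa_1$ and $\nu_0\downarrow0$. Step 1 now gives $\mathcal R\ge N^{-(1-\theta)/2-o(1)}$. ∎

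## Appendix D: Adaptation and Robustness

By (5), the scaled score for the boundary is

$$\mathrm{sc}(t):=b\,\partial_b\log p_{b,\nu}(t)=b\nu\tanh(b\nu)-2+\frac{\pi^2t}{4b^2}-\chi(t/b^2),\qquad\chi(x)=6\sum_{j\ge1}\frac{j\pi^2x}{e^{j\pi^2x}-1}.$$

The function $\chi$ is positive and decreasing. Comparison with an integral gives $\chi(x)\le1/x$.

By (5) and (6), $p_{b,\nu}(t)\le Ce^{-ct-c/t}$ uniformly on compact parameter sets. Differentiation under the integral is therefore valid, the score has mean zero, and its second moment is locally bounded. The propensity is smooth and bounded away from zero and one on such sets. Hence the law (1) is locally Lipschitz in $b$ in Hellinger distance, uniformly over bounded drifts.

For a boundary pair and a drift law, consider the distribution functions of $T$ in the two modes. Let $\mathrm{dist}$ denote the larger of the two uniform distances between such pairs of functions.

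**Lemma 4.** *Fix $b_1<b_2$ in $[1/R,R]$. There is a constant $C$ such that, for all $b'\in[1/R,R]^2$ and all laws $G,G'$ on $[-R,R]$,*

$$|b'-b|\le C\,\mathrm{dist}\big((b,G),(b',G')\big).$$

*Proof.* Suppose not. Then there are $b^k\ne b$ and laws $G_k,G'_k$ with

$$\mathrm{dist}\big((b,G_k),(b^k,G'_k)\big)=o(|b^k-b|).$$

Pass to a subsequence along which $b^k$ converges, both laws converge weakly, and $(b^k-b)/|b^k-b|$ tends to a unit vector $u$. Call the second limit law $G'$. The two limiting pairs of time distributions coincide, so (6) forces $b^k\to b$.

Fix $\tau>0$ and consider the contrast

$$\mathbb E[\rho_{b_1,\tau}(T)\mid S=1]-\mathbb E[\rho_{b_2,\tau}(T)\mid S=2].$$

By (7), it vanishes at boundaries $b$ for every drift law. Each $\rho$ is bounded and monotone. Comparison with $(b,G_k)$ therefore shows that the contrast at $(b^k,G'_k)$ is $o(|b^k-b|)$.

Comparing instead with $(b,G'_k)$ and differentiating, we obtain

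$$u_1D_1(\tau)=u_2D_2(\tau),\qquad D_s(\tau)=\frac1{b_s}\int\mathbb E_{b_s,\nu}[\rho_{b_s,\tau}(T)\,\mathrm{sc}(T)]\,dG'(\nu).\tag{11}$$

By (7) and the zero mean of the score, the integrand equals

$$e^{-\tau\nu^2/2}\,\mathbb E_{b_s,\nu}[\mathrm{sc}(T+\tau)-\mathrm{sc}(T)].$$

Let $G'_\tau$ be the probability law proportional to $e^{-\tau\nu^2/2}dG'$, and let $J_s(\nu)=b_s^2\,\mathbb E_{b_s,\nu}\chi(T/b_s^2)$. Up to a positive factor common to both modes,

$$b_s^3D_s(\tau)=\frac{\pi^2\tau}4+\int J_s\,dG'_\tau+O(1/\tau).$$

Let $\tau\to\infty$ in (11). The leading terms give $u_1/b_1^3=u_2/b_2^3$, and this number is nonzero because $u$ is a unit vector. The next terms then give $\int(J_2-J_1)\,dG'_\tau\to0$.

However, $T/b^2$ has density $p_{1,b\nu}$, which decreases in likelihood-ratio order as $b|\nu|$ grows. Since $\chi$ decreases,

$$J_2(\nu)-J_1(\nu)\ge(b_2^2-b_1^2)\,\mathbb E_{1,0}\,\chi(T)>0\quad\text{for every }\nu.$$

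This is a contradiction. ∎

**Proof of Theorem 3(a).** Let $r=N^{-1/2}\log N$. The search in Algorithm 1 may be restricted to a countable dense set of parameters, which makes it measurable.

By Hoeffding's inequality for the mode counts and the Dvoretzky–Kiefer–Wolfowitz inequality, the true distribution functions fit within $r/2$ with probability at least $1-C/N$. On this event, the selected integer is at most $\lceil\max(\bar\nu,b_2,1/b_1)\rceil$. Lemma 4 then gives $|\hat b-b|\le Cr$.

Condition on the first half of the data and on this event. For large $N$, we have $1<\hat b_2/\hat b_1<1+2\sqrt2$. The constants in Lemmas 1 and 3 are uniform in a neighborhood of $b$. The actual conditional law of $(A,T)$ is within Hellinger distance $Cr$ of (1) with boundaries $\hat b$ and the same drift.

Apply (9) to the second half of the data, with boundaries $\hat b$ and

$$\varepsilon=e^{-cK},\qquad M=e^{CK^{1/3}},\qquad\eta=Cr,\qquad\ell=\sqrt N.$$

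Since $K/\log N\to\infty$, the resulting bound is at most $N^{-1/2}e^{CK^{1/3}}$. The excluded event adds at most $C/N$. ∎

**Proof of Theorem 3(b).** Use Definition 1 with $K=\lceil C\log(1/\delta)\rceil$, and clip at $\ell=1/\delta$. Lemmas 1 and 3 give $\varepsilon\le\delta$ and $M\le C\exp\{C(\log(1/\delta))^{1/3}\}$. Since $\ell\eta\le1$, the bound (9) is at most $CM^2\delta$. ∎
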